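# Optimal Monte Carlo Couplings Must Know the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The explicit $K$-optimal couplings of geometrically coupled Monte Carlo are each optimal for a whole family of kernels. We ask whether this persists, even approximately, as the number of samples $m$ grows. For Gaussian marginals and Gaussian kernels it does not. We first determine the $K$-optimal and minimax mean squared errors up to constant factors, in every fixed dimension. We then show that, given any two bandwidths, every coupling is suboptimal by a power of $m$ for one of them. An optimal coupling gains no rate from a wider kernel, and can be far worse than independent sampling for a narrower one. The rate $m^{-2+o(1)}$ is attainable for all bandwidths at once, and any polynomial improvement on it at one bandwidth forces a polynomial loss at others.

## 1 Introduction and related work

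Rowland et al. (2018) choose the joint law of $m$ Monte Carlo samples while fixing their marginals, so that the sample mean remains unbiased. A coupling is *$K$-optimal* if it minimises the mean squared error (MSE) for an integrand drawn from a Gaussian process with kernel $K$. It is *minimax* if it minimises the largest MSE over a function class.

Their two explicit solutions (Theorems 2.9 and 2.10) can be used without knowing the kernel. For instance, orthogonal sampling solves their constrained antithetic problem for Gaussian kernels of every bandwidth. This resembles the universally optimal point configurations of Cohn and Kumar (2007). The two-sample examples in their Section 8 show that exact optimality can depend on the problem, but the losses there are constant factors. This suggests a question: *is there a coupling that is nearly optimal for all bandwidths at once, and if not, what does the wrong bandwidth cost?*

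To answer it we need the optimal errors themselves. The best published equal-weight guarantees we know in this setting give squared error $m^{-2}$ up to logarithms. They come from quasi-Monte Carlo, kernel thinning (Dwivedi and Mackey, 2024) and minimisation of maximum mean discrepancy (Xu et al., 2022); see Chen et al. (2026) for a recent account. Unequal weights give much faster convergence (Karvonen et al., 2021), but fall outside the coupling framework. The closest study of misspecification is Kanagawa et al. (2016). They show that quadrature rules designed for one Sobolev space can remain rate-optimal on rougher ones. We find the opposite behaviour.

Our contributions are as follows. Proofs are in the Appendix, with sketches in the main text.

- We determine the orders of the $K$-optimal and minimax errors, including logarithmic factors. Both are polynomially smaller than $m^{-2}$.
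- We prove that no coupling is rate-optimal for two different bandwidths.
- We show that optimal couplings are fragile. A $K$-optimal coupling for bandwidth $1$ has error at least $m^{-0.08}$ for every sufficiently narrow Gaussian kernel, where independent samples achieve $m^{-1}$.
- We show that a coupling with rate $m^{-2+o(1)}$ at every bandwidth cannot be polynomially faster at any of them.

## 2 Optimal couplings for Gaussian kernels

Let $\eta=\mathcal N(0,I_d)$, and let $\Lambda_m(\eta)$ be the set of laws of $(X_1,\dots,X_m)$ with every marginal equal to $\eta$. Let $K_\ell(x,y)=\exp(-|x-y|^2/2\ell^2)$, with reproducing kernel Hilbert space $\mathcal H_\ell$ and norm $\|\cdot\|_\ell$. Write
$$\operatorname{err}(f)=\frac1m\sum_{i=1}^m f(X_i)-I_f,\qquad I_f=\int f\,d\eta .$$
For $\mu\in\Lambda_m(\eta)$, define
$$\operatorname{Avg}_\ell(\mu)=\mathbb E_\mu\sup_{\|f\|_\ell\le1}\operatorname{err}(f)^2,\qquad \operatorname{Max}_\ell(\mu)=\sup_{\|f\|_\ell\le1}\mathbb E_\mu\operatorname{err}(f)^2 .$$
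The first quantity equals the MSE averaged over $f\sim\mathrm{GP}(0,K_\ell)$, so its minimisers are the $K_\ell$-optimal couplings. The minimisers of the second are the minimax couplings. Always $\operatorname{Max}_\ell\le\operatorname{Avg}_\ell$, and independent sampling has $\operatorname{Avg}_\ell\le1/m$.

Throughout, the dimension and bandwidths are fixed, and $m$ is large.

### 2.1 *K*-optimal and minimax rates

**Definition 2.1 (Exponents).** Given $\ell>0$, define $\theta>0$ by $\cosh\theta=1+\ell^2$, and put $\kappa=\tanh(\theta/2)$. Let $\alpha=\alpha(\ell)>0$ solve
$$\frac{\tanh(\theta/(\alpha+1))}{\tanh(\theta/2)}=\frac{\alpha}{\alpha+1}.\tag{1}$$
Set
$$\varphi=\frac{\theta}{\alpha+1},\qquad \beta=\beta(\ell)=\alpha-\frac{(\alpha+1)\theta}{\theta+\kappa\cosh^2\varphi}.$$

The left side of (1) decreases to zero in $\alpha$, and exceeds $2/3$ at $\alpha=2$ by concavity of $\tanh$. The root is therefore unique and greater than $2$. For $0<c<1$, the ratio $\tanh(cx)/\tanh x$ has logarithmic derivative $2c/\sinh(2cx)-2/\sinh(2x)>0$. Hence $\alpha(\ell)$ is strictly increasing.

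| $\ell$ | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|
| $\alpha(\ell)$ | 2.044 | 2.157 | 2.458 | 3.952 |
| $\beta(\ell)$ | 0.023 | 0.079 | 0.208 | 0.643 |

**Theorem 2.2 (Optimal rates).** With constants depending only on $d$ and $\ell$,
$$\inf_{\mu\in\Lambda_m(\eta)}\operatorname{Max}_\ell(\mu)\asymp m^{-\alpha}(\log m)^{-(\alpha+1)/2},$$
$$\inf_{\mu\in\Lambda_m(\eta)}\operatorname{Avg}_\ell(\mu)\asymp m^{-\alpha}(\log m)^{(d-\alpha-1)/2}.$$
A single coupling attains both orders.

The marginal constraint forces an occasional sample far into the tail. The other samples can partly cancel its effect, but only by redistributing nonnegative mass. Equation (1) balances the rarity of this outlier against the part of its effect that cannot be cancelled.

**Remark 2.3.** Proposition 2.7 of Rowland et al. bounds the minimax objective by $\operatorname{Avg}_\ell$. Here the two optimal values differ by a factor of order exactly $(\log m)^{d/2}$. The order of the minimax error does not depend on $d$.

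### 2.2 Polynomially exact couplings

The upper bound needs samples that follow a prescribed density almost without error. The *intensity* of a random point configuration is the expectation of its counting measure.

**Proposition 2.4.** There is a constant $C_d$ with the following property. Let $p\ge2$, and let $\nu$ be a measure of integer mass $k$ on a closed ball $B\subset\mathbb R^d$, with $\nu\ge p^{C_d}\operatorname{Unif}(B)$. Then there are random points $Y_1,\dots,Y_k\in B$ with intensity $\nu$ such that, almost surely,
$$\sum_iP(Y_i)=\int P\,d\nu\quad\text{for all polynomials }P\text{ of degree at most }p.$$

Haber (1969) constructed equal-weight random rules up to degree three on cubes. Exactness in degree one is complete mixability (Wang and Wang, 2011). Without the intensity constraint, existence of exact equal-weight rules goes back to Seymour and Zaslavsky (1984).

## 3 Using a coupling with the wrong kernel

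Call a sequence of couplings *rate-optimal at $\ell$* if $\operatorname{Max}_\ell\le m^{-\alpha(\ell)+o(1)}$. By Theorem 2.2, this includes all $K_\ell$-optimal and all minimax couplings.

### 3.1 Wider kernels

**Theorem 3.1 (Saturation).** Let $\ell'>\ell$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $m$, every $\mu\in\Lambda_m(\eta)$ satisfies
$$\operatorname{Max}_\ell(\mu)\le m^{-\alpha(\ell)+\delta}\ \Longrightarrow\ \operatorname{Max}_{\ell'}(\mu)\ge m^{-\alpha(\ell)-\varepsilon}.$$

Comparing the Fourier transforms of the kernels gives $\operatorname{Max}_{\ell'}\le(\ell'/\ell)^d\operatorname{Max}_\ell$. A sequence that is rate-optimal at $\ell$ thus has $\operatorname{Max}_{\ell'}=m^{-\alpha(\ell)+o(1)}$ for every $\ell'>\ell$. Taking $\varepsilon=(\alpha(\ell')-\alpha(\ell))/2$ and applying Theorem 2.2 answers our question.

**Corollary 3.2.** For any $\ell\ne\ell'$ there is $\delta>0$ such that, for large $m$, every coupling exceeds the optimal error by a factor of at least $m^\delta$ at one of the two bandwidths. This holds for both $\operatorname{Avg}$ and $\operatorname{Max}$.

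### 3.2 Narrower kernels

**Theorem 3.3 (Fragility).** For all $\ell,\varepsilon>0$ there are $\delta,\ell_0>0$ such that, for each $\ell'\le\ell_0$ and large $m$, every $\mu\in\Lambda_m(\eta)$ satisfies
$$\operatorname{Max}_\ell(\mu)\le m^{-\alpha(\ell)+\delta}\ \Longrightarrow\ \operatorname{Max}_{\ell'}(\mu)\ge m^{-\beta(\ell)-\varepsilon}.$$

Whenever $\beta(\ell)<1$, as in every column of the table, rate-optimal couplings are therefore polynomially worse than independent sampling for narrow kernels.

Both proofs modify the test function behind Theorem 2.2. Its norm is an integral over the complex plane that concentrates near an ellipse. Runge's theorem lets us reduce this norm by a power of $m$, at the cost of a remainder that is measured with the second kernel.

### 3.3 Couplings that do not depend on the kernel

**Theorem 3.4.** (i) There is a coupling, independent of $\ell$, with $\operatorname{Avg}_\ell\le m^{-2+o(1)}$ for every $\ell$.

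(ii) For all $\ell,\varepsilon>0$ there are $\delta,\ell_0>0$ such that, for each $\ell'\le\ell_0$ and large $m$, every $\mu\in\Lambda_m(\eta)$ satisfies
$$\operatorname{Max}_\ell(\mu)\le m^{-2-\varepsilon}\ \Longrightarrow\ \operatorname{Max}_{\ell'}(\mu)\ge m^{-2+\delta}.$$

Part (i) is a standard consequence of randomised quasi-Monte Carlo. Part (ii) shows that its exponent cannot be improved at any bandwidth without being lost at others. The form of this statement recalls the superefficiency inequalities of Brown and Low (1996).

## 4 Conclusion

For Gaussian marginals and kernels, optimal couplings beat the rate $m^{-2}$, but only by being tuned to one bandwidth. Our results are asymptotic in $m$ for fixed $d$, so they do not cover the regime $m\lesssim d$. The optimal construction uses a separation argument and is not an efficient algorithm. Finding such an algorithm remains open, as does the exact trade-off between two bandwidths. In particular, we do not claim that $\beta$ is sharp.

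# APPENDIX

Write $L=\log m$, $L'=\log(m\sqrt L)$ and
$$\epsilon_m=m^{-\alpha}L^{-(\alpha+1)/2}=m\,e^{-(\alpha+1)L'}.$$
Positive constants $c,C$, and those implicit in $\lesssim$, may depend on fixed parameters. They never depend on $m$ or the coupling.

## 5 Hermite function estimates

Let $h_j$ be the orthonormal Hermite functions on $\mathbb R$, and $h_\gamma$ their tensor products. *Level $k$* is the span of $\{h_\gamma:|\gamma|=k\}$. Its projection is $\Pi_k$, with kernel $\Phi_k$. Put $\sigma_s=\tanh(s/2)$.

We use these classical facts (Szegő, 1975). First, $|h_j|\le1$, $h_j''=(x^2-2j-1)h_j$, and
$$\sqrt2\,h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1},\qquad \sqrt2\,xh_j=\sqrt j\,h_{j-1}+\sqrt{j+1}\,h_{j+1}.\tag{2}$$
Second, Mehler's formula holds for $\operatorname{Re}s>0$ and $u,v\in\mathbb C^d$:
$$\sum_ke^{-sk}\Phi_k(u,v)=(\pi(1-e^{-2s}))^{-d/2}\exp\Big(-\tfrac14\big[\sigma_s(u+v)^2+\sigma_s^{-1}(u-v)^2\big]\Big).\tag{3}$$
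Third, the Plancherel–Rotach formula (Szegő, Theorem 8.22.9) gives, for large $N=2j+1$ and uniformly for $x$ in compact subsets of $(0,\infty)$,
$$h_j(\sqrt N\cosh x)^2\asymp N^{-1/2}e^{N(x-\sinh x\cosh x)}.\tag{4}$$

We also need
$$\|h_j'\|_\infty\lesssim(1+j)^{1/4}.\tag{5}$$
Indeed, $h_j'^2+(N-x^2)h_j^2$ is $O(\sqrt N)$ at zero and decreases for $x>0$. Beyond $\sqrt N$, the differential equation shows that $|h_j'|$ decreases.

**Lemma 5.1.** Let $G$ lie in level $k$, and let $s$ range over a compact subset of $(0,\infty)$. For $r\ge0$ and unit vectors $e$,
$$G(re)^2\lesssim \frac{e^{sk-\sigma_sr^2}}{1+r}\|G\|_2^2,\qquad \operatorname*{avg}_eG(re)^2\lesssim \frac{e^{sk-\sigma_sr^2}}{(1+r)^d}\|G\|_2^2 .$$

*Proof.* Replace $s$ by $s+i\tau$ in (3) and extract the $k$th Fourier coefficient in $\tau$. We have
$$\operatorname{Re}\sigma_{s+i\tau}^{\pm1}=\frac{\sinh s}{\cosh s\pm\cos\tau}\ge\sigma_s+c(1\mp\cos\tau).$$
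If $|u|=|v|=r$ and $|u-v|\le|u+v|$, then
$$(1-\cos\tau)|u+v|^2+(1+\cos\tau)|u-v|^2\ge|u-v|^2+r^2(1-\cos\tau).$$
The other case is symmetric. Integrating in $\tau$ gives
$$|\Phi_k(u,v)|\lesssim\frac{e^{sk-\sigma_sr^2}}{1+r}\big(e^{-c|u-v|^2}+e^{-c|u+v|^2}\big).$$
The first claim follows from $G(u)^2\le\Phi_k(u,u)\|G\|_2^2$. The second is Schur's test for the kernel $\Phi_k$ on the sphere of radius $r$. ∎

**Rescaling.** Until Section 7.3 we use the variable $u=x/\sqrt\kappa$. Then $\eta$ has density $\varpi(u)\propto e^{-\kappa|u|^2/2}$, and $K_\ell(u,v)=e^{-|u-v|^2/2t}$ with $t=\ell^2/\kappa=\sinh\theta$. Since $2/t=\kappa^{-1}-\kappa$, the kernel $\varpi(u)K_\ell(u,v)\varpi(v)$ is a multiple of (3) at $s=\theta$. Therefore
$$\|f\|_\ell^2=C\sum_ke^{\theta k}\|\Pi_k(\varpi f)\|_2^2.\tag{6}$$

## 6 Proofs of results in Section 2

### 6.1 Proof of Proposition 2.4

We build small random configurations with adjustable moments, and then apply duality. Step 1 is the classical device of obtaining equal-weight nodes from their power sums. Take $B$ to be the unit ball, and let $M$ be the dimension of the space of polynomials of degree at most $p$.

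**Step 1: an interval.** Let $n=p+1$, $1\le j\le p$ and $|a|\le1/10$. Let $1+\sum_{l=1}^pe_lz^l$ be the Taylor polynomial of $\exp(-2az^j/j)$, so that $\sum|e_l|<1/4$. With $T_l$ the Chebyshev polynomials, set $W=T_n+\sum e_lT_{n-l}$.

Take $\tau$ uniform on $[-1/2,1/2]$. The polynomial $W-\tau$ alternates in sign at the extrema of $T_n$, so it has $n$ roots $y_i\in(-1,1)$. Call this random set $Y(j,a)$. Its intensity has density at most $|W'|\le2n^2$. Moreover,
$$\prod_i(1-2y_iz+z^2)=2z^n\Big(W\big(\tfrac{z+z^{-1}}2\big)-\tau\Big)\equiv e^{-2az^j/j}\pmod{z^n}.$$
Since $\log(1-2yz+z^2)=-2\sum_{l\ge1}T_l(y)z^l/l$, we obtain $\sum_iT_l(y_i)=a\mathbf 1_{l=j}$ for $1\le l\le p$.

**Step 2: a box.** Fix $\gamma\in\{0,\dots,p\}^d\setminus\{0\}$, with support $S$. For each $\xi\in\{\pm1\}^S$ with product $1$, form a Cartesian product of independent sets, using $Y(\gamma_i,\xi_ia_i)$ for $i\in S$ and $Y(1,0)$ otherwise.

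Over the union of these grids, the tensor Chebyshev polynomial $T_{\gamma'}$ sums to zero for $\gamma'\in\{0,\dots,p\}^d\setminus\{0,\gamma\}$. The sum of $T_\gamma$ is $2^{|S|-1}n^{d-|S|}\prod a_i$, which can be any number in $[-10^{-d},10^{-d}]$.

Take $4M\cdot10^d$ copies for each $\gamma$. We can then shift the polynomial moments by those of any signed measure on the box with mass zero and total variation at most $4M$. The number of points stays fixed, and the intensity is at most $p^C$ times the uniform law. An affine map transfers this to any box.

**Step 3: the ball.** Let $\mathcal L$ be a linear functional on our polynomials with $\mathcal L(1)=0$ and $|\mathcal L(P)|\le M\sup_B|P|$. Put $r=1-1/(2p^2)$. Markov's inequality on diameters gives $\sup_B|P|\le2\sup_{rB}|P|$. By Hahn–Banach, $\mathcal L$ is represented by a signed measure on $rB$ of total variation at most $2M$.

The origin-centred boxes inside $B$ whose half-widths are positive multiples of $(1-r)/\sqrt d$ cover $rB$. There are at most $p^C$ of them, each of volume at least $p^{-C}$. Split the measure among these boxes. Give each piece mass zero by adding an atom at the origin; the added atoms cancel.

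Step 2 now gives a random configuration $Z_{\mathcal L}$ whose moments are almost surely $\mathcal L_0+\mathcal L$. Neither its size nor $\mathcal L_0$ depends on $\mathcal L$. For $C_d$ large, its intensity satisfies $\nu_{\mathcal L}\le\nu/2$.

**Step 4: duality.** The intensities of laws on exact $k$-tuples form a weakly compact convex set. If $\nu$ lies outside it, there is a continuous $\chi$ such that
$$\sum_i\chi(y_i)>\int\chi\,d\nu\quad\text{for every exact tuple}.\tag{7}$$
(If there are no exact tuples, take $\chi=0$.)

Put $\nu'=\nu-\nu_0$. Among polynomials $P\le\chi$ of degree at most $p$, choose one maximising $\int P\,d\nu'$. It exists by finite-dimensional compactness, since $\nu'$ dominates a multiple of Lebesgue measure on $B$. Subtract it from $\chi$. Then (7) still holds, $\chi\ge0$, and $\chi$ has a zero.

The moment functional of $\nu'$ lies in the closed cone generated by evaluations on $\{\chi=0\}$. Otherwise, separation and subtraction of a small constant give a $P$ that is negative on this set and has $\int P\,d\nu'>0$. A small positive multiple of $P$ lies below $\chi$, contradicting maximality.

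By Carathéodory's theorem, $\nu'$ therefore has the moments of a positive measure with at most $M$ atoms in $\{\chi=0\}$. Round their masses up or down to integers, preserving the total, and let $\mathcal L$ be the moments lost in rounding. The rounded atoms together with $Z_{\mathcal L}$ form an exact $k$-tuple. The expected sum of $\chi$ over it is $\int\chi\,d\nu_{\mathcal L}\le\int\chi\,d\nu$, contradicting (7). ∎

### 6.2 Lower bounds in Theorem 2.2

For nonnegative $a_i$ and $I$, we have $(\sum a_i-I)^2\ge\sum(a_i-I)_+^2$. Hence, for every coupling and every $f\ge0$,
$$\mathbb E\operatorname{err}(f)^2\ge m\int(f/m-I_f)_+^2\,d\eta.\tag{8}$$
As in the classical bound on quadrature weights by the Christoffel function, we apply this to a square.

Define $D(x)=\kappa\cosh^2x+x-\sinh x\cosh x$. Equation (1) says that $\kappa-\tanh\varphi=\kappa/(\alpha+1)$. It follows that $D'(\varphi)>0$ and
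$$\theta+\kappa\cosh^2x=(\alpha+1)D(x)+O((x-\varphi)^2).\tag{9}$$
For a unit vector $e$, let $u^\perp=u-\langle u,e\rangle e$ and
$$f_{j,e}(u)=\varpi(u)^{-1}\,h_j(\langle u,e\rangle/\sqrt2)^2\,e^{-|u^\perp|^2/2}.$$
Its integral $I$ against $\eta$ is a constant.

Let $\mathcal J$ be the set of $j$ for which $N=2j+1$ satisfies $|ND(\varphi)-L'|\le\sqrt L$. It has $\asymp\sqrt L$ elements. For $j\in\mathcal J$, define $x_j=\varphi+O(L^{-1/2})$ by $ND(x_j)=L'+C$, with $C$ large. By (4), $f_{j,e}\ge2mI$ on the set
$$\langle u,e\rangle=\sqrt{2N}\cosh x,\qquad x_j\le x\le x_j+1/N,\qquad|u^\perp|\le1.\tag{10}$$
By (9), $m$ times the $\eta$-measure of this set is $\asymp\epsilon_mL^{-1/2}e^{\theta N}$. Thus $\tilde f_{j,e}=L^{1/4}e^{-\theta N/2}f_{j,e}$ satisfies
$$\mathbb E\operatorname{err}(\tilde f_{j,e})^2\gtrsim\epsilon_m.\tag{11}$$

To bound its norm, expand $h_j(x/\sqrt2)^2=\sum_{k\le2j}c_kh_k(x)$. This function has $L^1$ norm $\sqrt2$, so $|c_k|\le\sqrt2$. Pairing it with $h_{k+1}'$ and using (2) and (5) gives
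$$|c_k|\le\sqrt{\tfrac{k+2}{k+1}}\,|c_{k+2}|+C(k+1)^{-1/4}.$$
Downward induction gives $|c_k|\lesssim(2j-k+1)j^{-1/4}$ for $j\le k\le2j$.

Let $\chi_{k,e}$ be $\varpi^{-1}h_k(\langle u,e\rangle)e^{-|u^\perp|^2/2}$, normalised in $\mathcal H_\ell$. By (6) and the two bounds on $c_k$,
$$\tilde f_{j,e}=\sum_{k\le2j}\tilde c_{jk}\chi_{k,e},\qquad|\tilde c_{jk}|\lesssim e^{-c(2j-k)}.$$
So $\|\tilde f_{j,e}\|_\ell\lesssim1$, and (11) proves $\operatorname{Max}_\ell\gtrsim\epsilon_m$.

For $\operatorname{Avg}_\ell$, use the standard Hermite identity $\langle\chi_{k,e},\chi_{k,e'}\rangle_\ell=\langle e,e'\rangle^k$. Let $\operatorname{err}_k$ be the component of the error functional in the $k$th summand of (6). Schur's test gives
$$\operatorname*{avg}_e\operatorname{err}(\chi_{k,e})^2\lesssim(1+k)^{-(d-1)/2}\|\operatorname{err}_k\|^2 .$$
By Cauchy–Schwarz and the geometric decay of $\tilde c_{jk}$,
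$$\sum_{j\in\mathcal J}\operatorname*{avg}_e\operatorname{err}(\tilde f_{j,e})^2\lesssim L^{-(d-1)/2}\|\operatorname{err}\|^2.$$
Taking expectations and using (11) gives $\operatorname{Avg}_\ell\gtrsim\epsilon_mL^{d/2}$. ∎

### 6.3 Upper bounds in Theorem 2.2

Let $q=\lceil L^{C_0}\rceil$, with $C_0$ large. Let $B$ be the centred ball with $\eta(B^c)=q/m$, and let $r_0$ be its radius. Divide $B^c$ into concentric shells $S_1,\dots,S_q$ of mass $1/m$, with $S_q$ unbounded. Every finite boundary radius $r$ satisfies $\kappa r^2/2=L+O(\log L)$, and $m\varpi\gtrsim qL^{-d/2}$ on $B$.

Set $b(u)=1/8$ on $S_q$, and $b(u)=1/(8q)$ on the other shells.

**Lemma 6.1 (Cancelling an outlier).** There are functions $g_u$ on $B$, measurable in $u\notin B$, with $|g_u|\le b(u)$ and $\int_Bg_u\,d\eta=0$, such that the residuals
$$R_u(f)=\frac{f(u)-f(0)}m-\int_Bfg_u\,d\eta$$
satisfy
$$m\int_{B^c}\|R_u\|^2\,d\eta(u)\lesssim\epsilon_mL^{d/2},\qquad m\int_{B^c}R_u(f)^2\,d\eta(u)\lesssim\epsilon_m\|f\|_\ell^2.$$

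*Proof of the upper bounds, given the lemma.* Draw $U_i$ from $\eta$ conditioned on $S_i$, independently, and set
$$\nu=m\Big(1-\sum_{i=1}^q(g_{U_i}-\mathbb Eg_{U_i})\Big)\eta|_B.$$
This measure has mass $m-q$ and density at least $m\varpi/2$.

Every $f$ with $\|f\|_\ell\le1$ is entire and satisfies $|f(X+iY)|\le e^{|Y|^2/t}$. By Cauchy's estimate, its Taylor polynomial of degree $p$ approximates it on $B$ to within $2^{-p}e^{4r_0^2/t}$. Choose $p=O(L)$ to make this at most $m^{-\alpha-1}$.

For $C_0$ large, Proposition 2.4 applies to $\nu$. Use it to draw the other $m-q$ points conditionally on the $U_i$. The conditional law can be chosen measurably by the Kuratowski–Ryll-Nardzewski theorem, since the admissible laws form a closed-graph correspondence into a compact metric space.

The total intensity is $m\eta$. A uniformly random ordering of the points therefore belongs to $\Lambda_m(\eta)$. Its error is
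$$\operatorname{err}(f)=\sum_i\big(R_{U_i}(f)-\mathbb ER_{U_i}(f)\big)+O(m^{-\alpha-1}\|f\|_\ell).$$
Independence and Lemma 6.1 give both upper bounds. ∎

*Proof of Lemma 6.1.* Write $u=\rho e$ with $|e|=1$, and $b=b(u)$. If $\kappa\rho^2/2>(\alpha+2)L'$, take $g_u=0$. There $\|R_u\|\le2/m$, and the contribution is negligible. For all other $u\notin B$, we have $\rho\asymp\sqrt L$.

**Step 1: the number of levels to cancel.** Note that $3\varphi<\theta$, because $\alpha>2$. Put
$$\psi(s,y)=\frac{2-(\kappa-\sigma_s)y}{s},\qquad n=\Big\lfloor L'\max_{\varphi\le s\le3\varphi}\psi(s,\rho^2/L')-C_1\log\frac1b\Big\rfloor,$$
and let $s$ attain the maximum. Then $n\le CL$. Given any $c_1>0$, a large enough $C_1$ ensures that
$$m^{-1}e^{(sn+(\kappa-\sigma_s)\rho^2)/2}\le c_1b\sqrt L.\tag{12}$$

By (1), $\theta\psi(2\varphi,y)+\kappa y/2=\alpha+1$ for every $y$. Also
$$s^2\partial_s\psi=y(s\sigma_s'+\kappa-\sigma_s)-2.$$
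At $s=2\varphi$ this vanishes at a single point $y_*$, and $y_*>2/\kappa$ because $s\sigma_s'<\sigma_s$. Moving $s$ from $2\varphi$ by a small multiple of $y-y_*$ increases $\psi$ by at least $c(y-y_*)^2$. With $\rho_*=\sqrt{y_*L'}$, we obtain
$$m\varpi(u)e^{-\theta n}\lesssim\epsilon_me^{-c(\rho-\rho_*)^2}.\tag{13}$$
Here the factor $b^{-\theta C_1}$ has been absorbed. It is constant on $S_q$. On the other shells it is a power of $L$, while $(\rho-\rho_*)^2\gtrsim L$.

Finally, $\partial_y\psi\le-c$. Each value of $n$ is therefore taken on a set of radii of length $O(L^{-1/2})$.

**Step 2: an integral along the ray.** Let $F=\varpi f$, which is a Schwartz function by (6), and let
$$H_e=\partial_e(\varpi\,\partial_ef)=\partial_e(\partial_e+\kappa\langle e,\cdot\rangle)F.$$
Integrating twice gives $(f(u)-f(0))/m=\Psi_u(H_e)$, where
$$\Psi_u(G)=-\frac1m\int_0^\infty\Big(\int_0^{\min(r,\rho)}\frac{d\tau}{\varpi(\tau e)}\Big)G(re)\,dr.$$
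The inner integral is $\lesssim e^{\kappa\bar r^2/2}/(1+\bar r)$, where $\bar r=\min(r,\rho)$. Its integral against $e^{-\sigma_sr^2/2}(1+r)^{-a/2}$ is thus $\lesssim e^{(\kappa-\sigma_s)\rho^2/2}\rho^{-2-a/2}$, for $a\in\{1,d\}$.

For $G$ in level $k$, Lemma 5.1 and (12) now give
$$|\Psi_u(G)|\lesssim c_1bL^{-3/4}e^{s(k-n)/2}\|G\|_2.\tag{14}$$
By Minkowski's inequality, the root mean square over $e$ satisfies (14) with an additional factor $L^{-(d-1)/4}$.

**Step 3: the low levels.** If $n<0$, take $g_u=0$ and go to Step 5. Otherwise define
$$w=\sum_{|\gamma|\le n}\Psi_u(h_\gamma)\,(\partial_e-\kappa\langle e,\cdot\rangle)\partial_eh_\gamma .$$
Integration by parts gives $\langle F,w\rangle=\Psi_u(\Pi_{\le n}H_e)$ and $\langle\varpi,w\rangle=0$.

To bound $w$, rotate so that $e=e_1$, and write $\gamma=(j,\gamma')$. Since $|h_\gamma(re_1)|\le|h_j(r)|$, the one-dimensional case of Lemma 5.1 bounds $\Psi_u(h_\gamma)$ by (14) with $k=j$. By (2) and (5), $|(\partial_1-\kappa x_1)\partial_1h_\gamma|\lesssim L^{3/4}$ on $B$. For each $j$ there are at most $(1+n-j)^{d-1}$ choices of $\gamma'$. Summing gives $\sup_B|w|\le Cc_1b$, with $C$ independent of $c_1$. Fix $c_1$ so that this is at most $b/2$.

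**Step 4: restriction to $B$.** The function $w$ lies in the sum $V$ of the levels up to $n+2$. By (12) and $\rho\ge r_0$, we have $sn\le\sigma_sr_0^2+O(\log L)$. Apply Lemma 5.1 with $s/2$, and use $\sigma_{s/2}>\sigma_s/2$. This gives
$$\|\mathbf 1_{B^c}G\|_2\le m^{-c}\|G\|_2\qquad(G\in V).$$
In particular, $\|w\|_2\lesssim bL^{d/4}$, and the operator $T=\Pi_V\mathbf 1_B$ on $V$ is within $m^{-c}$ of the identity.

Set $w^\sharp=\mathbf 1_BT^{-1}w$. The difference $w^\sharp-w$ is orthogonal to $V$. Its $L^2$ norm is $O(bm^{-c})$, and so is its supremum on $B$, since $\|G\|_\infty\le(\dim V)^{1/2}\|G\|_2$ on $V$. By (6),
$$|\langle F,w^\sharp-w\rangle|\lesssim m^{-c}e^{-\theta n/2}\|f\|_\ell.$$

In one dimension, the Hermite generating function gives $\langle\varpi,h_{2i}\rangle=Ce^{-\theta i}\sqrt{(2i)!}/(2^ii!)$, and the odd coefficients vanish. Hence $|\langle\varpi,h_\gamma\rangle|\lesssim e^{-\theta|\gamma|/2}$. The same argument then gives $|\langle\varpi,w^\sharp\rangle|\lesssim bm^{-c}e^{-\theta n/2}$.

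Define $g_u=w^\sharp-\langle\varpi,w^\sharp\rangle/\eta(B)$ on $B$. It has mean zero and satisfies $|g_u|\le b$.

**Step 5: the residual.** In all cases,
$$R_u(f)=\Psi_u(\Pi_{>n}H_e)+O(m^{-c}e^{-\theta n/2}\|f\|_\ell).$$
The last term is negligible in both integrals, by (13).

Write $H_e=\sum_{i,j}e_ie_jH_{ij}$, with $H_{ij}=\partial_i(\partial_j+\kappa x_j)F$. By (2) and (6),
$$\|\Pi_kH_{ij}\|_2\le(1+k)e^{-\theta k/2}a_k,\qquad\text{where }\sum_ka_k^2\lesssim\|f\|_\ell^2.$$
For $k>n$ we have $1+k\lesssim L(k-n)$. Since $s\le3\varphi<\theta$, inequality (14) gives
$$|\Psi_u(\Pi_{>n}H_e)|\lesssim L^{1/4}e^{-\theta n/2}\bar a_n,\qquad\bar a_n=\sum_{k>n,\ k\ge0}e^{-c(k-n)}a_k.$$
The root mean square over $e$ gains the factor $L^{-(d-1)/4}$. By Young's inequality, $\sum_{n\in\mathbb Z}\bar a_n^2\lesssim\|f\|_\ell^2$.

By (13), the first integral in the lemma is at most a constant times
$$\epsilon_mL^{1/2}\int\rho^{d-1}e^{-c(\rho-\rho_*)^2}d\rho\lesssim\epsilon_mL^{d/2}.$$
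The second is at most a constant times $\epsilon_mL^{1/2}\int\bar a_{n(\rho)}^2\,d\rho$. This is $O(\epsilon_m\|f\|_\ell^2)$ by the last observation of Step 1. ∎

## 7 Proofs of results in Section 3

We use univariate test functions. For the kernel $e^{-(u-v)^2/2t}$ on $\mathbb R$, the squared norm is
$$C\int|\hat f(\omega)|^2e^{t\omega^2/2}d\omega=C'\iint|f(X+iY)|^2e^{-2Y^2/t}\,dX\,dY.\tag{15}$$
An entire function that is real on $\mathbb R$ belongs to the space when the latter integral is finite (Steinwart et al., 2006).

Let $\eta_1$ be the one-dimensional marginal of $\eta$. Suppose that $f=f_1+f_2$ is nonnegative, that $f\ge mh$ on a set $J$, and that $\int f\,d\eta_1=o(h)$. Apply (8) to $f(u_1)\prod_{i\ge2}(\sin u_i/u_i)^2$. The extra factor is band-limited and square integrable, so it lies in every Gaussian kernel space. We obtain
$$m\,\eta_1(J)\,h^2\lesssim\|f_1\|_\ell^2\operatorname{Max}_\ell(\mu)+\|f_2\|_{\ell'}^2\operatorname{Max}_{\ell'}(\mu).\tag{16}$$

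### 7.1 Reshaping the test function

Fix $j\in\mathcal J$, and put $N=2j+1$ and $f_N(u)=e^{\kappa u^2/2}h_j(u/\sqrt2)^2$. Let $J$ be the interval given by (10) in dimension one. By Section 6.2 and (9),
$$f_N\gtrsim m\ \text{on }J,\qquad m\eta_1(J)=m^{-\beta+o(1)},\qquad e^{\theta N}=m^{\alpha-\beta+o(1)}.\tag{17}$$
Write $u=\sqrt Nz$ and $z=x+iy$. In this variable, $J$ shrinks to the point $z_*=\sqrt2\cosh\varphi$.

Formula (3) at conjugate arguments has nonnegative terms. Keeping one term gives, locally uniformly in $s>0$,
$$|f_N(u)|\lesssim\exp\Big(\tfrac N2\big[s+(\kappa-\sigma_s)x^2+(\sigma_s^{-1}-\kappa)y^2\big]\Big).\tag{18}$$
We draw two consequences. First, on the real line, taking $s=2\varphi$ and also using $|h_j|\le1$,
$$f_N\varpi\lesssim e^{N\Xi_0(x)},\qquad\Xi_0(x)=\min\{0,\ \varphi-\tfrac12x^2\tanh\varphi\}.$$
The zero set of $\Xi_0$ is $[-a,a]$, where $a=\sqrt{2\varphi/\tanh\varphi}<z_*$.

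Second, on the whole plane,
$$|f_N(u)|\lesssim e^{N(\theta/2+y^2/t+\Xi_1(z))},$$
$$\Xi_1(z)=\tfrac12\min_{\theta/2\le s\le2\theta}\big[s-\theta+(\kappa-\sigma_s)x^2+(\sigma_s^{-1}-\kappa^{-1})y^2\big].$$
The bracket vanishes at $s=\theta$. So $\Xi_1$ can vanish only where the $s$-derivative also vanishes at $\theta$, which is on the ellipse
$$\Gamma:\quad\frac{x^2}{2\cosh^2(\theta/2)}+\frac{y^2}{2\sinh^2(\theta/2)}=1.$$
The point $z_*$ lies strictly inside $\Gamma$. Both $\Xi_i$ are continuous and at most $\min\{0,C-c|z|^2\}$.

**Lemma 7.1.** Fix $\zeta\in(0,1)$ and a real Laurent polynomial $Q$ with $Q(z_*)>2$. Let $\Omega=\mathbb C$ if $Q$ is a polynomial, and $\Omega=\{|z|\ge\zeta\}$ otherwise. Let $\Omega_0\subset\Omega\cap\mathbb R$ and $\Omega_1\subset\Omega$ be closed, with $|Q|<1/2$ at the zeros of $\Xi_i$ in $\Omega_i$.

For each sufficiently small $\lambda>0$ and large $m$, there is an entire function $g(u)=f_N(u)P(z)$, nonnegative on $\mathbb R$, such that:

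1. $g\ge mL$ on $J$;
2. $|P|\le e^{C\lambda N(1+|z|^2)}$ on $\Omega$, with $C$ independent of $\lambda$;
3. $|P|e^{N\Xi_i}\le e^{-c_\lambda N(1+|z|^2)}$ on $\Omega_i$, for some $c_\lambda>0$.

*Proof.* Let $k=\lfloor\lambda N\rfloor$, and let $q\ge0$ now denote the order of the pole of $Q$ at zero. By Sturm comparison, $z\mapsto h_j(\sqrt{N/2}\,z)$ has a zero in each subinterval of $[0,1]$ of length $2\pi/N$. Choose $qk$ distinct zeros $z_i\in[0,2\pi q\lambda]$, and set
$$P(z)=Q(z)^{2k}\prod_{i=1}^{qk}\Big(\frac z{z-z_i}\Big)^2.$$
The poles of $P$ are cancelled by double zeros of $f_N$, so $g$ is entire. On $\Omega$, we have $|P|=|Q|^{2k}e^{O(\lambda^2N)}$. This gives claims 1 and 2.

For claim 3, take a bounded neighbourhood of the zeros of $\Xi_i$ in $\Omega_i$ on which $|Q|<1/2$. There $|P|\le4^{-k}e^{O(\lambda^2N)}$. On the rest of $\Omega_i$ we have $\Xi_i\le-c(1+|z|^2)$, and claim 2 suffices for small $\lambda$. ∎

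### 7.2 Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Fix a small $\zeta>0$. The compact set
$$(\Gamma\cap\{|y|\ge\zeta\})\cup[-a,a]\cup\{z_*\}$$
has connected complement. Runge's theorem gives a polynomial $Q$ that is close to $0$ on the first two parts and close to $3$ at $z_*$. Averaging with $\overline{Q(\bar z)}$ makes its coefficients real.

Apply Lemma 7.1 with $\Omega_0=\mathbb R$ and $\Omega_1=\{|y|\ge\zeta\}$. Claim 3 gives $\int g\,d\eta_1=o(1)$. Split $g=f_1+f_2$, where $f_2$ contains the frequencies $|\omega|\le2\zeta\sqrt N/t$.

For the remaining frequencies, shift the Fourier integral to the line $\operatorname{Im}u=-t\omega/2$, which lies in $\Omega_1$ after rescaling. Claim 3 gives
$$|\hat g(\omega)|\lesssim e^{\theta N/2-t\omega^2/4}\,e^{-c_\lambda(N+t^2\omega^2/4)}.$$
By (15), $\|f_1\|_\ell^2\le e^{\theta N}m^{-2\delta}$ for some $\delta>0$.

For the low frequencies, claim 2 and the bound on $\Xi_1$ give $|\hat g|\le\|g\|_1\lesssim\sqrt Ne^{\theta N/2+C\lambda N}$. With $t'=\ell'^2/\kappa$, it follows that
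$$\|f_2\|_{\ell'}^2\lesssim N^{3/2}\exp\big(N[\theta+2C\lambda+2t'\zeta^2/t^2]\big)\le e^{\theta N}m^{\varepsilon/2},$$
provided that $\zeta$, and then $\lambda$, are small enough.

Now (16) with $h=L$, together with (17), yields
$$m^{-\alpha-o(1)}\le m^{-2\delta}\operatorname{Max}_\ell(\mu)+m^{\varepsilon/2}\operatorname{Max}_{\ell'}(\mu).$$
Under the hypothesis of the theorem, the first term on the right is negligible. The conclusion follows. ∎

*Proof of Theorem 3.3.* Fix a small $\zeta<\min\{1/10,\theta/20\}$. The complement of
$$\Gamma\cup\{x\in\mathbb R:\zeta\le|x|\le a\}\cup\{z_*\}$$
has two components, containing $0$ and $\infty$. Runge's theorem gives a real Laurent polynomial $Q$ that is close to $0$ on the first two parts and close to $3$ at $z_*$. Apply Lemma 7.1 with $\Omega_1=\{|z|\ge\zeta\}$ and $\Omega_0=\Omega_1\cap\mathbb R$.

Take $s=\zeta$ in (18) and use claim 2. For small $\lambda$ this gives $|g|\lesssim e^{N(\zeta+x^2+3y^2/\zeta)}$ on $|z|\ge\zeta$. The maximum principle then gives $|g|\lesssim e^{5\zeta N}$ on $|z|\le\zeta$. In particular,
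$$|g(u)|\lesssim e^{N(5\zeta+x^2+3y^2/\zeta)}\quad\text{on }\mathbb C.\tag{19}$$
Claim 3, the bound on the disc and (15) show that, for some $\delta>0$,
$$\|g\|_\ell^2\lesssim N\big(e^{(\theta-2c_\lambda)N}+e^{10\zeta N}\big)\le e^{\theta N}m^{-2\delta}.$$

We now remove the central part of $g$. Let $\chi$ be the indicator of $[-2\zeta\sqrt N,2\zeta\sqrt N]$ convolved with $\mathcal N(0,\zeta^2)$. It is entire, takes values in $[0,1]$ on $\mathbb R$, and satisfies
$$|\chi(u)|\le\exp\Big(\frac{N[y^2-(|x|-2\zeta)_+^2]}{2\zeta^2}\Big).$$
Also $1-\chi\le2e^{-N/2}$ for real $z$ with $|z|\le\zeta$.

Thus $f=g-g\chi$ is nonnegative, is at least $mL/2$ on $J$, and has $\int f\,d\eta_1=o(1)$. By (19),
$$|g\chi|\lesssim e^{N(9\zeta-x^2+C_\zeta y^2)}.$$
If $\ell'$ is small enough that $\kappa/\ell'^2\ge C_\zeta+1$, then (15) gives $\|g\chi\|_{\ell'}^2\lesssim e^{18\zeta N}$. This is at most $m^{\varepsilon/2}$ for small $\zeta$.

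By (16) and (17),
$$m^{-\beta-o(1)}\le m^{\alpha-\beta-2\delta}\operatorname{Max}_\ell(\mu)+m^{\varepsilon/2}\operatorname{Max}_{\ell'}(\mu).$$
Again the first term is negligible under the hypothesis. ∎

### 7.3 Proof of Theorem 3.4

We return to the original coordinates, in which $\eta=\mathcal N(0,I_d)$ and (15) holds with $t=\ell^2$.

**(i)** Shift the first $m$ Halton points by a common uniform vector modulo one, and apply the Gaussian quantile function to each coordinate. The marginals are $\eta$. Every shifted set has star discrepancy $O(L^d/m)$.

For $k_z(x)=e^{-|x-z|^2/\ell^2}$, we have $K_\ell(x,y)=C\int k_z(x)k_z(y)\,dz$. Hence $\operatorname{Avg}_\ell=C\int\mathbb E\operatorname{err}(k_z)^2dz$. In quantile coordinates $k_z$ is a product of bounded unimodal functions, so the Koksma–Hlawka inequality gives $|\operatorname{err}(k_z)|\lesssim L^d/m$. Use this for $|z|\le C\sqrt L$, with $C$ large. Elsewhere use $\mathbb E\operatorname{err}(k_z)^2\le\int k_z^2\,d\eta\lesssim e^{-c|z|^2}$.

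**(ii)** Write $u=\sqrt L(\sqrt2+z)$, with $z=x+iy$. For small $\lambda>0$, define
$$g(u)=e^{-Lz^2/2\ell^2}\cosh^2(\lambda L\sqrt z).$$
This function is entire and nonnegative on $\mathbb R$. Since $|\operatorname{Re}\sqrt z|\le\sqrt{x_+}+\sqrt{|y|}$,
$$|g|\le\exp\Big(L\Big[\frac{y^2-x^2}{2\ell^2}+2\lambda\sqrt{x_+}+2\lambda\sqrt{|y|}\Big]\Big).\tag{20}$$
By (15), $\|g\|_\ell^2\le m^{C\lambda^{4/3}}$ for large $m$, with $C$ depending only on $\ell$.

Let $\chi$ be the indicator of $(-\infty,\sqrt{2L}]$ convolved with $\mathcal N(0,v^2)$, where $v\le\lambda/2$. Then $|\chi|\le m^{(y^2-x_+^2)/2v^2}$ on $\mathbb C$, and $1-\chi\le m^{-x^2/2v^2}$ for real $z=x<0$.

In the integral (15) for $\|g\chi\|_{\ell'}^2$, a small $v$ suppresses the term $2\lambda\sqrt{x_+}$ of (20). A small $\ell'$ then suppresses all terms in $y$. We can therefore choose $v$, and then $\ell_0$, so that $\|g\chi\|_{\ell'}^2\le m^{\lambda^2}$ for each $\ell'\le\ell_0$ and large $m$.

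Put $f=g-g\chi\ge0$. The density of $\eta_1$ is at most $m^{-1-\sqrt2x}$. Moreover,
$$\sqrt2|x|-x^2/2v^2\le v^2\quad(x<0),\qquad 2\lambda\sqrt x-\sqrt2x\le\lambda^2/\sqrt2\quad(x\ge0).$$
Integrating, with a loss of at most a factor $m^{o(1)}$, gives $\int f\,d\eta_1\le m^{-1+\lambda^2}$.

On the interval $J$ where $\lambda^2\le x\le\lambda^2+1/L$,
$$f\gtrsim m^{2\lambda^2-O(\lambda^4)},\qquad m\eta_1(J)\ge m^{-\sqrt2\lambda^2-O(\lambda^4)-o(1)}.$$
Since $4-\sqrt2>5/2$, inequality (16) gives, for small $\lambda$,
$$m^{-2+5\lambda^2/2}\lesssim m^{C\lambda^{4/3}}\operatorname{Max}_\ell(\mu)+m^{\lambda^2}\operatorname{Max}_{\ell'}(\mu).$$
Choose $\lambda$ with $C\lambda^{4/3}\le\varepsilon$. If $\operatorname{Max}_\ell(\mu)\le m^{-2-\varepsilon}$, the first term on the right is at most $m^{-2}$, and the claim follows with $\delta=\lambda^2$. ∎
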